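# Note: A Short Proof of Strong Duality for the Generalized Market Area Problem

Claude

*Autonomous unpublished manuscript*

Todd proved that the generalized market area problem is solved by posting a price at each plant and letting each customer buy where the delivered price is lowest. The hypotheses are continuous transportation costs on a compact region, ties of measure zero, and a proper closed convex production cost. We prove the same theorem by a single variation of the prices, in the direction of the smallest excess demand. The proof uses compactness and bounded convergence, and needs no differentiability lemma, subdifferential calculus, Kuhn–Tucker conditions or fixed point theorem.

(PROGRAMMING–NONLINEAR, DUALITY; INVENTORY/PRODUCTION)

## 1. Introduction

Lowe and Hurter [8] asked how $n$ plants should share a demand spread over a region so as to minimize production and transportation costs together. Todd [11, Theorem 3] showed that, for convex production costs and negligible ties, an optimal policy can be read off from a dual problem in $n$ variables. This note gives a shorter and self-contained proof of that theorem.

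Todd first proves that the transportation part of the dual objective is continuously differentiable. He then maximizes the objective over a polytope, analyzes the Kuhn–Tucker multipliers of that polytope, and invokes four results from Rockafellar [10].

The problem has since reappeared as semi-discrete optimal transport. For fixed production levels, the variational method of Aurenhammer, Hoffmann and Aronov [1] differentiates the dual objective and finds an extremum; see Hartmann and Schuhmacher [7, Theorem 3] for Euclidean costs. Geiß, Klein, Penninger and Rote [6] instead minimize the sum of the squared excess demands, again for fixed production. Bansil and Kitagawa [2] treat general convex production costs, using Fenchel–Rockafellar duality in a space of continuous functions together with Kantorovich duality.

Even in streamlined form, the usual dual argument has three tasks:

- to obtain an unconstrained maximizer, or dispose of the multipliers at a constrained one;
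- to differentiate the transportation term;
- to turn the first-order condition into a statement about production costs by conjugate duality.

We replace all three by the choice of one vector. Among the most profitable production vectors, take the one nearest to demand, and move the prices along the difference. This move respects the price bounds, and it improves the dual objective unless the difference is zero.

The ingredients have precedents. The dual problem, the polytope of prices, and the observation that a plant at the price ceiling has no customers are from [11]. Inequality (2) below is the standard envelope inequality, as in Danskin [4]. The use of a nearest point to choose a direction comes from steepest descent for minimax problems [5]. For excess demand as the gradient of a potential see [3], and for equilibrium proofs without fixed points see [9]. Our contribution is to combine these ideas so that no optimality conditions need to be developed.

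We keep the model and notation of [11]. The market is a compact Jordan-measurable set $S\subseteq R^k$. Demand has a bounded density $\Delta\ge 0$ that is continuous almost everywhere, with $\int_S\Delta=1$. Shipping a unit from plant $i$ to $x$ costs $f_i(x)$, where $f_i$ is continuous on $S$. Production vectors lie in $Z=\{z\in R^n_+\mid \sum_i z_i=1\}$, and their cost is given by $c:Z\to R\cup\{+\infty\}$.

A *policy* is an $n$-tuple $\sigma$ of bounded, nonnegative, almost everywhere continuous functions on $S$ with $\sum_i\sigma_i=\Delta$ almost everywhere. Write $\Omega$ for the set of policies. A policy has production vector $\int_S\sigma\in Z$ and transportation cost $T(\sigma)=\sum_i\int_S\sigma_if_i$. The problem is

$$\min_{\sigma\in\Omega}\Big\{T(\sigma)+c\Big(\int_S\sigma\Big)\Big\}.\tag{P}$$

Null sets may be taken in the sense of Jordan or of Lebesgue. In either case our integrands are Riemann integrable, so their Riemann and Lebesgue integrals agree.

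## 2. Weak Duality and a Continuity Lemma

The two hypotheses of [11] are in force throughout.

ASSUMPTION 1. For $i\ne j$, every level set of $f_i-f_j$ has measure zero.

ASSUMPTION 2. The function $c$ is convex, lower semicontinuous, and not identically $+\infty$.

DEFINITIONS. For a price vector $u\in R^n$, let

$$\theta(u)=\int_S\Delta\,\min_i\,(f_i+u_i),\qquad c^*(u)=\max_{z\in Z}\{u\cdot z-c(z)\},\qquad \varphi(u)=\theta(u)-c^*(u).$$

Let $M(u)$ be the set of $z\in Z$ attaining $c^*(u)$. Let $\sigma_i(u)$ equal $\Delta$ at the points where plant $i$ is cheapest, that is, where $f_i+u_i=\min_j(f_j+u_j)$, and equal $0$ elsewhere. Put $g(u)=\int_S\sigma(u)$.

Thus $g(u)$ is the demand at prices $u$, and $M(u)$ is the set of most profitable production vectors. By Assumption 2, $c^*(u)$ is finite and $M(u)$ is nonempty, compact and convex. By Assumption 1, almost every point has a unique cheapest plant. That plant remains the only cheapest one at nearby points, so $\sigma(u)\in\Omega$ and $g(u)\in Z$.

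The dual problem is

$$\max_{u\in R^n}\varphi(u),\tag{D}$$

and we relate it to (P) through the Lagrangian

$$L(\sigma,z,u)=T(\sigma)+c(z)+u\cdot\Big(\int_S\sigma-z\Big).$$

LEMMA 1 (WEAK DUALITY). *For all $\sigma\in\Omega$, $z\in Z$ and $u\in R^n$ we have $\varphi(u)\le L(\sigma,z,u)$, with equality if $\sigma=\sigma(u)$ and $z\in M(u)$. In particular, taking $z=\int_S\sigma$,*

$$\varphi(u)\le T(\sigma)+c\Big(\int_S\sigma\Big).\tag{1}$$

PROOF. Almost everywhere, $\Delta\min_i(f_i+u_i)\le\sum_i\sigma_i(f_i+u_i)$, with equality for $\sigma=\sigma(u)$. Integrate, and add the inequality $-c^*(u)\le c(z)-u\cdot z$, which is an equality for $z\in M(u)$. ∎

LEMMA 2. *Let $u^r\to u$. Then $g(u^r)\to g(u)$. If also $z^r\in M(u^r)$ and $z^r\to w$, then $w\in M(u)$.*

PROOF. A plant that is uniquely cheapest for $x$ at prices $u$ is uniquely cheapest for $x$ at prices $u^r$ once $r$ is large. Hence $\sigma(u^r)\to\sigma(u)$ almost everywhere, and bounded convergence gives the first claim. For the second, fix $z\in Z$ and let $r\to\infty$ in $c(z^r)-u^r\cdot z^r\le c(z)-u^r\cdot z$, using the lower semicontinuity of $c$. ∎

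## 3. Strong Duality and an Ascent Direction

As in [11], put

$$\nu=\max_{i,j}\,\max_{x\in S}\,\{f_i(x)-f_j(x)\}\ge0,\qquad U=\Big\{u\in R^n\ \Big|\ \sum_iu_i=0,\ u_i\le\nu\text{ for all }i\Big\}.$$

THEOREM 1 (STRONG DUALITY FOR (P), (D)). *Under Assumptions 1 and 2, $\varphi$ attains its maximum over $U$. Every such maximizer $u$ is optimal in* (D), *the policy $\sigma(u)$ is optimal in* (P), *and*

$$\theta(u)-c^*(u)=T(\sigma(u))+c\Big(\int_S\sigma(u)\Big).$$

PROOF. By Lemma 1, $\varphi$ is a pointwise minimum of affine functions, so it is upper semicontinuous. It therefore has a maximizer $u$ on the nonempty compact set $U$. Let $z$ be the point of $M(u)$ nearest to $g(u)$ in the Euclidean norm, and put

$$d=g(u)-z,\qquad u^t=u+td.$$

We claim that $d=0$. This is trivial if $n=1$, so let $n\ge2$.

First, $u^t\in U$ for all small $t>0$. Indeed $\sum_id_i=0$, so only the coordinates with $d_i>0$ need checking. For these $g_i(u)>0$, so plant $i$ is uniquely cheapest at some point. Then $u_i\le u_j+\nu$ for all $j$, strictly for $j\neq i$, and averaging over $j$ gives $u_i<\nu$.

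For such $t$, choose $z^t\in M(u^t)$. The maximality of $u$ and two applications of Lemma 1 give

$$\begin{aligned}\varphi(u)\ \ge\ \varphi(u^t)&=L(\sigma(u^t),z^t,u)+t\,d\cdot\big(g(u^t)-z^t\big)\\&\ge\varphi(u)+t\,d\cdot\big(g(u^t)-z^t\big).\end{aligned}\tag{2}$$

Thus $d\cdot(g(u^t)-z^t)\le0$. Let $t\downarrow0$ along a sequence for which $z^t$ converges, say to $w$. By Lemma 2, $w\in M(u)$ and

$$d\cdot(g(u)-w)\le0.\tag{3}$$

The segment from $z$ to $w$ lies in $M(u)$, so the choice of $z$ gives $\|d-s(w-z)\|^2\ge\|d\|^2$ for $0<s\le1$. Expanding, dividing by $s$ and letting $s\downarrow0$, we obtain

$$d\cdot(w-z)\le0.\tag{4}$$

The sum of (3) and (4) is $\|d\|^2\le0$, which proves the claim.

Hence $g(u)\in M(u)$, and Lemma 1 yields

$$\varphi(u)=L(\sigma(u),g(u),u)=T(\sigma(u))+c(g(u)).$$

By (1), $\sigma(u)$ is optimal in (P) and $u$ maximizes $\varphi$ over all of $R^n$. ∎

This is Theorem 3 of [11]. Theorem 2 and Corollary 2 of that paper, which concern fixed production, need no separate argument.

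COROLLARY 1. *Under Assumption 1, for every $\bar z\in Z$ there is a $u\in U$ with $g(u)=\bar z$. It maximizes $\theta(v)-v\cdot\bar z$ over $v\in R^n$, and*

$$\theta(u)-u\cdot\bar z=T(\sigma(u))=\min\Big\{T(\sigma)\ \Big|\ \sigma\in\Omega,\ \int_S\sigma=\bar z\Big\}.$$

PROOF. Apply Theorem 1 with $c(\bar z)=0$ and $c=+\infty$ elsewhere. Then $c^*(v)=v\cdot\bar z$, and finiteness of the optimal value forces $g(u)=\bar z$. ∎

The proof of Theorem 1 remains valid when $\nu$ is replaced by any larger number. Moreover, adding the same constant to all prices changes neither $\varphi(u)$ nor $\sigma(u)$. So every optimal solution $u$ of (D), whether or not it lies in $U$, gives an optimal policy $\sigma(u)$.

The proof also supplies a test for use in computation. Form $d$ as above at an arbitrary $u\in U$. If $d=0$, then $u$ and $\sigma(u)$ are optimal. If $d\ne0$, then $u+td\in U$ and $\varphi(u+td)>\varphi(u)$ for all small $t>0$. To see this, note that maximality was used only through the inequality $\varphi(u^t)\le\varphi(u)$ along a sequence $t\downarrow 0$. We make no claim about the convergence of a method that repeats this step.

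Finally, an arbitrary element of $M(u)$ would not serve in place of the nearest one. Take $S=[0,1]$, $\Delta\equiv1$, $f_1(x)=x$, $f_2(x)=1-x$ and $c\equiv0$. Then $M(0)=Z$ contains $g(0)=(\tfrac12,\tfrac12)$, so $u=0$ is optimal. Every other $z\in M(0)$ gives a nonzero excess demand $g(0)-z$, along which $\varphi$ cannot increase.
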